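# Hard-Margin Ellipsoidal SVMs Are Locally Minimax Among Linear Learners, up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The ellipsoidal SVM (e-SVM) predicts with the center of a large ellipsoid inscribed in the version space. It was introduced as a substitute for the Bayes point. This paper shows that it has an optimality property which the Bayes point lacks. We study exact hard-margin e-SVM, without bias, on separable data with any kernel. For a data set $S$, let $\Psi$ be the optimal value of its convex program and $D$ the squared norm of its weight vector. Suppose that the examples are positive combinations of an unknown, slightly distorted copy of $S$. Then e-SVM makes $O(\Psi)$ online mistakes and has expected error $O(D/m)$ after $m$ random examples. We prove matching lower bounds for *every* $S$. Even if it knows $S$, a deterministic online learner that outputs linear classifiers can be forced to make $\Omega(\Psi)-1$ mistakes. A batch learner that outputs linear classifiers can be forced to have expected error $(\Omega(D)-1)/m$, provided $m\ge D\log D$. When $S$ has an axis of symmetry, both lower bounds extend to nonlinear predictors. SVM and the Bayes point machine miss these rates by unbounded factors.

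**Keywords:** Version space, Bayes point machines, Support vector machines, Local minimax optimality

## 1. Introduction

A learner for separable data usually picks a point of the version space, the cone of weight vectors that classify the training set correctly. The support vector machine (SVM) picks the center of the largest inscribed ball. The Bayes point machine (BPM) picks the center of mass (Ruján (1997); Herbrich et al. (2001)), and the analytic center has also been used (Trafalis and Malyscheff (2002)). The question behind all this work is which center learns best.

Following a suggestion of Ruján, Momma et al. (2010) used the center of an inscribed ellipsoid. They kernelized a relaxation of the resulting problem and found in experiments that it performs much like BPM. Their analysis concerns optimization, and they regard the ellipsoid as an approximation to the Bayes point.

The known guarantees do not rank these centers. The Perceptron is controlled by the margin (Novikoff (1962)), its second-order variant by the spectrum of the data (Cesa-Bianchi et al. (2005)), and BPM by the volume of the version space (Gilad-Bachrach et al. (2004)). SVM is minimax optimal over all problems of a given dimension (Bousquet et al. (2020)) and over all problems of a given margin (Hanneke and Kontorovich (2026)). Such optimality refers to the hardest version space in a large class, and leaves room for great improvement on the others. Mirror descent is nearly optimal for a wide range of geometries (Srebro et al. (2011)), but its regularizer is chosen with knowledge of the geometry.

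We ask for one learner that is optimal near every version space. Fix a data set $S$. An adversary applies a linear map close to the identity to $S$, and then supplies examples whose labels are implied by the distorted data. A competing learner may be designed for this particular $S$, but it must output linear classifiers. We show that exact hard-margin e-SVM, which has no parameters and does not know $S$, is within universal multiplicative and additive constants of every such competitor. This holds for online mistakes against deterministic competitors. It also holds for $m$ times the expected error, once $m\ge D\log D$. The two optimal rates are read off from the e-SVM solution: they are its objective value $\Psi$ and its squared weight norm $D$.

Neither the ball nor the center of mass has this property. There are data sets on which SVM makes exponentially more mistakes than e-SVM. There are others on which BPM makes arbitrarily many mistakes while e-SVM makes a bounded number.

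Several ingredients come from earlier work. Gaussian margin machines (Crammer et al. (2009)) solve a very similar program. Our upper bounds are dimension-free analogues of the volume reduction in the method of inscribed ellipsoids (Tarasov et al. (1988)) and of the leave-one-out argument of Vapnik and Chervonenkis (1974). The lower bounds use a resisting adversary (Nemirovsky and Yudin (1983)) and rare examples (Ehrenfeucht et al. (1989)). The main step is to find a hard instance inside an arbitrary version space. We do this by sparsifying the e-SVM optimality conditions, in the spirit of Vershynin (2001); see also Friedland (2026) on variational sparsification.

Section 2 gives the formulation and Section 3 its guarantees. Section 4 states the lower bounds. Section 5 compares e-SVM with SVM and BPM, and Section 6 concludes. The proofs are in Appendix A.

**Notation:** The feature space is a real Hilbert space. A labeled point $(x,y)$ is represented by the *example* $a=yx$, and $w$ *errs* on $a$ if $\langle a,w\rangle\le0$. A data set $S$ is a finite list of examples. It is always assumed separable, so its version space $V(S)=\{w:\langle a,w\rangle>0\text{ for all }a\in S\}$ is nonempty. We write $\mathcal A(S)$ for the set of nonzero nonnegative combinations of $S$. By Farkas' lemma, these are exactly the examples that all of $V(S)$ classifies correctly. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and ${}^T$ is the adjoint. Logarithms are natural unless a base is shown.

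## 2. Exact ellipsoidal support vector machine formulation

The ellipsoid $\{w+Eu:\|u\|\le1\}$ lies in the closure of $V(S)$ exactly when $\langle a,w\rangle\ge\|Ea\|$ for all $a\in S$. We consider the problem

$$
\min_{w,\;E\succ0}\ F(w,E)=\tfrac12\|w\|^2+\operatorname{tr}(E-I)-\log\det E
\quad\text{s.t.}\quad\langle a_i,w\rangle\ge\|Ea_i\|,\ \ a_i\in S, \tag{1}
$$

where $E-I$ has finite rank. Let $(c,E)$ be the solution. Then e-SVM outputs $c$, and we define

$$
\Psi(S)=F(c,E),\qquad D(S)=\|c\|^2 .
$$

For empty $S$ the solution is $(0,I)$.

Problem (1) is a penalized form of Problem 5 of Momma et al. (2010), without slack variables or bias. In finite dimension, $(c,E)/\|c\|$ solves their problem for the parameter $r=1/(1+\|c\|)$. We keep the second-order cone constraints, which they go on to linearize.

By the triangle inequality, a feasible pair satisfies the constraint for every $a\in\mathcal A(S)$. Hence the solution depends on $S$ only through its version space.

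### 2.1 Optimality conditions

Restrict (1) to a finite-dimensional subspace containing $S$. The objective is strictly convex with compact sublevel sets, and Slater's condition holds. Rescale the examples so that $u_i=Ea_i$ is a unit vector at the solution. The Karush–Kuhn–Tucker conditions give multipliers $\alpha_i\ge0$ such that

$$
c=\sum_i\alpha_ia_i,\qquad E^{-1}-I=\tfrac12(EG+GE),\qquad\text{where } G=\sum_i\alpha_ia_ia_i^T .
$$

As $E\succ0$, the second equation determines $G$ uniquely, so $G=E^{-2}-E^{-1}$. Together with complementarity, this yields

$$
c=\sum_i\alpha_ia_i,\qquad \sum_i\alpha_iu_iu_i^T=I-E,\qquad \langle a_i,c\rangle=1\ \text{ if }\alpha_i>0. \tag{2}
$$

In particular $E\preceq I$, and

$$
D(S)=\sum_i\alpha_i=\operatorname{tr}(I-E). \tag{3}
$$

Thus $D$ is an effective dimension: it measures in how many directions the data compress the ellipsoid.

### 2.2 Kernel formulation

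The operator $G$ vanishes on the orthogonal complement of $S$. So $E=I$ there, $c$ lies in the span of $S$, and the choice of subspace in Section 2.1 is immaterial. Let $K$ be the Gram matrix of the examples. The columns of $K^{1/2}$ are an isometric copy of $S$, so we can solve (1) for them and recover $c$ from (2). No relaxation is needed.

## 3. Learning guarantees

### 3.1 Problem

An *online linear learner* chooses a vector $w_t$ from the first $t-1$ examples, and makes a mistake if $w_t$ errs on example $t$. Online e-SVM solves (1) for the examples seen so far.

A *batch linear learner* maps $m$ independent examples from a distribution to a vector $w$. Its error is the probability that $w$ errs on a fresh example. Linear learners need not be consistent with their data or computationally efficient.

### 3.2 Analysis

**Theorem 1** *Let $S$ be a data set, and let $T$ be a bounded invertible operator with $\kappa=\|T\|\|T^{-1}\|$.*

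*(a) On every sequence from $\mathcal A(TS)$, e-SVM makes at most $64\kappa^2\Psi(S)$ mistakes.*

*(b) For every distribution on $\mathcal A(TS)$, its expected error is at most $96\kappa^2D(S)/(m+1)$.*

*Both bounds remain valid if e-SVM uses any feasible pair whose objective is within $1/64$ of the optimum.*

The usual margin, dimension and volume bounds follow from the next proposition. Let $\gamma(S)$ be the standard Gaussian measure of $V(S)$ in the span of $S$. This is the fraction of the unit sphere that the version space occupies.

**Proposition 2** *We have $\Psi(S)\le\log(1/\gamma(S))$. Suppose further that a unit vector $w^*$, a $k$-dimensional subspace $U$, and numbers $\rho,\delta\in(0,1]$ satisfy $\langle a,w^*\rangle\ge\rho\|a\|$ and $\operatorname{dist}(a,U)\le\delta\|a\|$ for all $a\in S$. Then*

$$
\Psi(S)\le\frac{\delta^2}{\rho^2}+k\log\frac1\delta,\qquad D(S)\le\frac{\delta^2}{\rho^2}+2k .
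$$

The choice $k=0$, $\delta=1$ gives $O(1/\rho^2)$ mistakes. In dimension $n$, the choice $k=n$, $\delta=\rho$ gives $O(1+n\log(1/\rho))$ mistakes and expected error $O(n/m)$.

## 4. Local minimax optimality

Call $T$ an *$\varepsilon$-distortion* if $T-I$ has rank at most one and norm at most $\varepsilon$. The next two theorems are our main results. The learner in each may depend on $S$ and $\varepsilon$.

**Theorem 3** *Let $S$ be a nonempty data set, $D=D(S)$, $0<\varepsilon\le1/2$, and $m\ge\max(1,D\log D)$. For every batch linear learner, possibly randomized, there are an $\varepsilon$-distortion $T$ and a finitely supported distribution on $\mathcal A(TS)$ for which its expected error is at least*

$$
\frac{2^{-27}\varepsilon^2D-1}{11\,m}.
$$

**Theorem 4** *There is a universal constant $c_0>0$ with the following property. Let $S$ be a nonempty data set and $0<\varepsilon\le1/2$. For every deterministic online linear learner, there are an $\varepsilon$-distortion $T$ and a sequence from $\mathcal A(TS)$ on which its number of mistakes is at least*

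$$
c_0\,\frac{\varepsilon^2}{\log(1/\varepsilon)}\,\Psi(S)-1 .
$$

For a learner $\mathsf L$, let $M(\mathsf L,S)$ and $R_m(\mathsf L,S)$ be its worst-case number of mistakes and worst-case expected error. The worst case is over all $T$ with $\|T-I\|\le1/2$ and all sequences from, or distributions on, $\mathcal A(TS)$. These operators have $\kappa\le3$, so Theorems 1, 3 and 4 combine as follows.

**Corollary 5** *There is a universal constant $C$ such that, for every nonempty data set $S$:*

*(a) $M(\text{e-SVM},S)\le C\,(M(\mathsf L,S)+1)$ for every deterministic online linear learner $\mathsf L$.*

*(b) $R_m(\text{e-SVM},S)\le C\,(R_m(\mathsf L,S)+1/m)$ for every batch linear learner $\mathsf L$ and every $m\ge\max(1,D(S)\log D(S))$.*

Part (a) applies to any mistake bound that is stable under small changes of the kernel. Suppose that a deterministic linear learner makes at most $B(S)$ mistakes on sequences from $\mathcal A(S)$, for every $S$, and that $B(TS)=O(B(S))$ when $\|T-I\|\le1/2$. Then e-SVM satisfies the bound $O(B(S)+1)$ as well.

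Some distortion is necessary, since a learner that knows $S$ can output a point of $V(S)$. Linearity cannot simply be dropped either. If $S$ consists of $N$ orthonormal vectors, then $\Psi$ and $D$ are of order $N$. Yet the nonlinear rule that labels $x$ by whichever of the cones $\pm\mathcal A(S)$ is closer in angle never errs when $\|T-I\|\le1/2$.

Linearity can be dropped under a symmetry assumption. Say that $S$ has an *axis* $f$, with $\|f\|=1$, if the reflection $a\mapsto2\langle a,f\rangle f-a$ preserves $\mathcal A(S)$. This covers margin conditions $\langle a,f\rangle\ge\nu(a-\langle a,f\rangle f)$ for an arbitrary polyhedral norm $\nu$ in finite dimension.

**Theorem 6** *If $S$ has an axis, then Theorems 3 and 4 also hold for learners that output arbitrary classifiers, with online learners still deterministic. In this case $m\ge\max(1,D)$ suffices in Theorem 3.*

## 5. Comparison against SVM and BPM

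Here SVM is the center of the largest inscribed ball: it minimizes $\|w\|$ subject to $\langle a,w\rangle\ge\|a\|$ on the observed examples. BPM is the mean of a standard Gaussian vector conditioned on the current version space. This mean has the direction of the center of mass on the sphere.

**Theorem 7** *For every $N\ge1$ there are data sets $S_1$ and $S_2$ with*

$$
\Psi(S_1)\le10+\log(2N),\quad D(S_1)\le22,\qquad \Psi(S_2)\le10,\quad D(S_2)\le20,
$$

*for which the following holds. SVM makes at least $N$ mistakes on an ordering of $S_1$. For all sufficiently large $m$, it has expected error at least $N/(5m)$ for some distribution on $S_1$. The same two statements hold for BPM on $S_2$.*

By Theorem 1, e-SVM makes $O(\log 2N)$ mistakes near $S_1$ and $O(1)$ mistakes near $S_2$. Its expected error is $O(1/m)$ near both. So neither SVM nor BPM can replace e-SVM in either part of Corollary 5.

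## 6. Conclusion

For separable data, the exact e-SVM program determines up to constants how hard the neighborhood of each version space is for linear learners, and its solution attains those rates. This holds for the mistakes of deterministic online learners, and for expected error when $m\ge D\log D$. By this worst-case criterion the ellipsoid center is better than the Bayes point it was meant to approximate. We have not treated soft margins or the linearized program of Momma et al. (2010). We also do not know whether the factor $\log D$ in the sample size condition is necessary.

## Appendix A. Proofs

We use three published facts, together with the fact that Gaussians maximize entropy for a given covariance.

**(F1)** A real log-concave variable $X$ with mean $\mu$ and standard deviation $\sigma>0$ has $\Pr(X\ge\mu)\ge1/e$ and density at most $1/\sigma$ (Lovász and Vempala (2007)). Hence $\Pr(X\ge\mu+\sigma/10)>1/4$. This conclusion is trivial when $\sigma=0$.

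**(F2)** A nonnegative log-concave variable has $\sigma\le\mu$ (Barlow and Proschan (1975)).

**(F3)** A nonzero matrix $L$ with $N$ columns has a set of at least $\lfloor\|L\|_F^2/(4\|L\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|L\|_F^2/(4N)$ (Spielman and Srivastava (2012)).

We begin with the stability of the solution $(c,E)$ for $S$. Every pair $(c',E')$ can be written as

$$
c'=c+Ez,\qquad E'=\big(E(I+Q)^2E\big)^{1/2},
$$

where $Q\succ-I$ is self-adjoint of finite rank. All computations take place in a finite-dimensional subspace containing $S$, $z$ and the range of $Q$. There,

$$
\|E'a\|=\|(I+Q)Ea\|,\qquad\operatorname{tr}E'=\|E(I+Q)\|_*,\qquad\det E'=\det E\,\det(I+Q).
$$

So the constraints and the function $\Delta(z,Q)=F(c',E')-F(c,E)$ are convex in $(z,Q)$. We call $\|z\|+\|Q\|_F$ the *size* of $(z,Q)$.

Put $r_i=\langle u_i,z\rangle-\langle u_i,Qu_i\rangle$. Then $|r_i|$ is at most the size. If $\alpha_i>0$ and $(c',E')$ satisfies constraint $i$, then $r_i\ge0$, because

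$$
1+\langle u_i,z\rangle\ge\|(I+Q)u_i\|\ge1+\langle u_i,Qu_i\rangle .
$$

Let $R_\pm=\sum_i\alpha_i\max(\pm r_i,0)$.

**Lemma 1** *Suppose that $(z,Q)$ has size at most $1/2$, and let $\eta=\Delta(z,Q)+R_-$. Then $\eta\ge0$, and the size is at most $\sqrt{14\eta}+\eta+R_-$.*

**Proof** By (2), $\langle c,Ez\rangle=\sum_i\alpha_i\langle u_i,z\rangle$. The nuclear norm dominates the trace, so

$$
\operatorname{tr}E'-\operatorname{tr}E\ge\operatorname{tr}(EQ)=\operatorname{tr}Q-\sum_i\alpha_i\langle u_i,Qu_i\rangle .
$$

Therefore $\Delta\ge\frac12\|Ez\|^2+\operatorname{tr}(Q-\log(I+Q))+R_+-R_-$. Since $t-\log(1+t)\ge t^2/3$ for $|t|\le1/2$,

$$
\tfrac12\|Ez\|^2+\tfrac13\|Q\|_F^2+R_+\le\eta. \tag{4}
$$

Let $q_i=\langle u_i,Qu_i\rangle$. Again by (2),

$$
z=Ez+\sum_i\alpha_ir_iu_i+\sum_i\alpha_iq_iu_i .
$$

As $\sum_i\alpha_iu_iu_i^T\preceq I$, the squared norm of the last sum is at most $\sum_i\alpha_iq_i^2\le\sum_i\alpha_i\|Qu_i\|^2\le\|Q\|_F^2$. Thus the size is at most $\|Ez\|+2\|Q\|_F+R_++R_-$. Now apply (4) and the Cauchy–Schwarz inequality. ■

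Call an example $a$ *doubtful* for $S$ if $\langle a,c\rangle\le\frac12\|Ea\|$.

**Lemma 2**

*(a) If $(c',E')$ is feasible for $S$ and $F(c',E')\le\Psi(S)+1/64$, then $c'$ errs only on doubtful examples.*

*(b) If $a$ is doubtful and $S\cup\{a\}$ is separable, then $\Psi(S\cup\{a\})>\Psi(S)+1/64$.*

*(c) If deleting $a_i$ lowers $\Psi$ by at least $1/64$, then $\alpha_i\ge1/32$.*

**Proof** We first show that a feasible $(z,Q)$ of size at least $1/2$ has $\Delta>1/64$. Scale it down to size $1/2$. By convexity it stays feasible and $\Delta$ does not increase. Now $R_-=0$, so Lemma 1 gives $1/2\le\sqrt{14\Delta}+\Delta$. This fails for $\Delta\le1/64$.

In (a), it follows that $\|z\|<1/2$. If $\langle a,c'\rangle\le0$, then $\langle a,c\rangle\le\|z\|\|Ea\|$, so $a$ is doubtful.

In (b), normalize $\|Ea\|=1$ and let $(z,Q)$ represent the new solution. Its constraint for $a$ gives $\frac12+\|z\|\ge1-\|Q\|_F$. So its size is at least $1/2$.

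In (c), let $(z,Q)$ represent the solution without $a_i$, so that $\Delta\le-1/64$. If its size is at most $1/2$, then $R_-\le\alpha_i/2$, and $\eta\ge0$ gives the claim. Otherwise scale it to size $1/2$. By convexity all other constraints still hold and $\Delta\le0$. Hence $\eta\le R_-\le\alpha_i/2$, and Lemma 1 gives $1/2\le\sqrt{7\alpha_i}+\alpha_i$. This fails for $\alpha_i\le1/32$. ■

**Lemma 3**

*(a) Suppose that $0\preceq E'\preceq I$, that $I-E'$ has finite rank, and that $\langle a,w\rangle\ge\|E'a\|$ on $S$. Then $D(S)\le\|w\|^2+2\operatorname{tr}(I-E')$.*

*(b) Let $T$ and $\kappa$ be as in Theorem 1. Every data set $S'$ from $\mathcal A(TS)$ has $\Psi(S')\le\kappa^2\Psi(S)$ and $D(S')\le3\kappa^2D(S)$.*

**Proof** (a) Write $D=D(S)$. By (2) and (3),

$$
\langle c,w\rangle\ge\sum_i\alpha_i\langle u_i,E'a_i\rangle=\operatorname{tr}\big(E'(E^{-1}-I)\big)\ge\operatorname{tr}\big(E'(I-E)\big)\ge D-\operatorname{tr}(I-E').
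$$

The left side is at most $(D+\|w\|^2)/2$.

(b) Scale $T$ so that $\|T\|=1$. Put $H=E^{-2}-I$, $E'=(I+THT^T)^{-1/2}$ and $w=(T^T)^{-1}c$. Then $E'^{-2}\succeq TE^{-2}T^T$. So for $a\in\mathcal A(S)$,

$$
\|E'Ta\|\le\|Ea\|\le\langle a,c\rangle=\langle Ta,w\rangle .
$$

Thus $(w,E')$ is feasible for $S'$, and $\|w\|\le\kappa\|c\|$. The ordered eigenvalues of $THT^T$ are at most those of $H$. Hence each eigenvalue of $E'$ lies between the corresponding eigenvalue of $E$ and $1$. Since $t-1-\log t$ decreases on $(0,1]$, we get $F(w,E')\le\kappa^2\Psi(S)$. Part (a) gives $D(S')\le(\kappa^2+2)D(S)$. ■

### Proof of Theorem 1

By Lemma 2(a,b), each mistake raises the value $\Psi$ of the observed data by more than $1/64$. This value starts at zero and never decreases. By Lemma 3(b) it is at most $\kappa^2\Psi(S)$. This proves (a).

For (b), draw a list $S'$ of $m+1$ examples. If e-SVM trained without $a_i$ errs on $a_i$, then Lemma 2 shows that $\alpha_i\ge1/32$ in the solution for $S'$. By (3) and Lemma 3(b), at most $32D(S')\le96\kappa^2D(S)$ indices have this property. Exchangeability gives the claim. ■

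### Proof of Proposition 2

Work in the span of $S$. Let $\bar w$ and $\Sigma$ be the mean and covariance of the standard Gaussian conditioned on $V(S)$. By (F2), $(\bar w,\Sigma^{1/2})$ is feasible. The relative entropy of the conditioned law with respect to the Gaussian is $\log(1/\gamma(S))$. By the maximum entropy property,

$$
\log\frac1{\gamma(S)}\ge\tfrac12\big(\|\bar w\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\ge F(\bar w,\Sigma^{1/2}),
$$

where the last step uses $(t^2-1)/2\ge t-1$.

For the second bound, take $w=\sqrt2\,\delta w^*/\rho$, and let $E$ equal $\delta I$ on $U$ and $I$ on $U^\perp$. For the third, apply Lemma 3(a) to $\delta w^*/\rho$ and the projection onto $U^\perp$. ■

The next lemma locates the hard instance inside an arbitrary data set.

**Lemma 4** *Let $D=D(S)\ge24$. There are a power of two $k\in[D/48,D]$ and vectors $h,b_1,\dots,b_k\in\mathcal A(S)$ such that*

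$$
\|h\|^2\le\frac8k,\qquad kh-\sum_ib_i\in\mathcal A(S)\cup\{0\},\qquad\Big\|\sum_it_ib_i\Big\|\ge\frac{\|t\|}{64}\ \text{ for all }t\in\mathbb R^k .
$$

**Proof** Choose $S_0\subseteq S$ to maximize $\Psi(S_0)-|S_0|/64$. In this proof $c,E,\alpha_i,u_i$ refer to $S_0$, and $D_0=D(S_0)$.

By maximality and Lemma 2(b), no example of $S\setminus S_0$ is doubtful for $S_0$. So $(2c,E)$ is feasible for $S$, and Lemma 3 gives $D/6\le D_0\le3D$. By maximality and Lemma 2(c), every $\alpha_i$ is at least $1/32$. Hence $|S_0|\le32D_0$.

Let $k$ be the largest power of two not exceeding $D_0/4$. The matrix with columns $\sqrt{\alpha_i}\,u_i$ has norm at most $1$ and squared Frobenius norm $D_0$. By (F3), some $k$ of its columns have a Gram matrix at least $I/128$. Number them $1,\dots,k$, and put $b_i=\alpha_ia_i$ and $h=c/k$.

The first two properties follow from $D_0<8k$ and (2). For the third,

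$$
\Big\|\sum_it_ib_i\Big\|^2\ge\Big\|\sum_it_i\alpha_iu_i\Big\|^2\ge\frac1{128}\sum_i\alpha_it_i^2\ge\frac{\|t\|^2}{4096}. \qquad ■
$$

### Proof of Theorem 3

Assume $2^{-27}\varepsilon^2D>1$, as otherwise there is nothing to prove. Take $k,h,b_i$ from Lemma 4, and let $q=\lfloor2^{-21}\varepsilon^2k\rfloor$. Then $q\ge1$ and $q\ge2^{-27}\varepsilon^2D-1$.

*The distortion.* Draw $j_1,\dots,j_q$ independently and uniformly from $\{1,\dots,k\}$, and let $J$ be the set of their values. By Lemma 4 there is a vector $v$ with $\|v\|\le512\sqrt q$ such that $\langle b_i,v\rangle$ is $8$ for $i\in J$ and $0$ otherwise. Then $T=I-hv^T$ is an $\varepsilon$-distortion.

Since $Th=(1-\langle h,v\rangle)h$, the cone $\mathcal A(TS)$ contains $h$. It contains $Tb_i=b_i-8h$ for $i\in J$, and it contains every $b_i$. It also contains $g=2kh-\sum_ib_i$. Indeed,

$$
T\Big(kh-\sum_ib_i\Big)=\big(k(1-\langle h,v\rangle)+8|J|\big)h-\sum_ib_i,
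$$

and the coefficient of $h$ here is less than $2k$.

*The distribution.* The dyadic intervals $R\subseteq\{1,\dots,k\}$ form $\ell=1+\log_2k$ levels. Assign

- mass $1/4$ to $g$;
- mass $|R|/(4k\ell)$ to $\sum_{i\in R}b_i$, for each dyadic interval $R$;
- mass $1/(4m)$ to $b_{j_p}-8h$, for each *slot* $p=1,\dots,q$;
- the remaining mass to $h$.

Since $4q\ell\le D\log D\le m$, the mass of $h$ is at least $1/4$. Only the examples in the slots depend on $j_1,\dots,j_q$.

*A dichotomy.* We claim that every vector $w$ either has error at least $1/(32\ell)$ from the examples outside the slots, or errs on $b_i-8h$ for at least half of all $i\le k$.

Suppose that the first alternative fails. Then $w$ is correct on $h$ and $g$. Normalize $\langle h,w\rangle=1$ and put $s_i=\langle b_i,w\rangle$, so that $\sum_is_i<2k$. Call $R$ bad if $\sum_{i\in R}s_i\le0$. The lengths of the bad intervals sum to at most $k/8$. In particular the whole index set is not bad.

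Consider the maximal intervals among the parents of bad intervals. They are disjoint and cover at most $k/4$ indices. By maximality none of them is bad. Every uncovered index has $s_i>0$. So these intervals and the uncovered singletons partition the index set into parts with positive sums, and fewer than $k/4$ uncovered indices can have $s_i>8$. Thus at least $k/2$ indices have $s_i\le8$, which proves the claim.

*The error.* Let $u$ be the number of slots that are not drawn in the sample. Then $\mathbf Eu\ge3q/4$. Condition on the sample, on which slots were drawn, and on the learner's randomness. The output $w$ is now fixed, while the indices in the unseen slots are still uniform. By the claim, the conditional expected error is at least

$$
\min\Big(\frac1{32\ell},\frac u{8m}\Big)=\frac u{8m}.
$$

The expected error, averaged over $j_1,\dots,j_q$, is therefore at least $3q/(32m)\ge q/(11m)$. Some choice of the indices attains this average. ■

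### Proof of Theorem 4

Let $M$ be the largest number of mistakes over all $\varepsilon$-distortions and all sequences. We may assume that it is finite. Write $D=D(S)$.

Run the learner on $m$ random examples and output $w_t$ for a uniformly random $t\le m$. This is a batch linear learner with expected error at most $M/m$. Theorem 3, for large $m$, gives

$$
D\le2^{27}\varepsilon^{-2}(11M+1). \tag{5}
$$

It therefore suffices to prove

$$
\Psi(S)\le M\log4+\big(11+2\log(1/\varepsilon)\big)D. \tag{6}
$$

Let $c,E,\alpha_i,u_i$ refer to $S$. Let $U$ be spanned by the eigenvectors of $E$ with eigenvalue at most $1/2$, and let $k=\dim U$. By (3), $k\le2D$. Since $-\log t\le\frac32(1-t)$ on $[1/2,1]$,

$$
\Psi(S)=-\tfrac D2-\log\det E\le D-\log\det(E|_U). \tag{7}
$$

This proves (6) if $k=0$, so assume $k\ge1$.

*The adversary.* Put $h=c/D$ and $P_0=\{v\in U:\|v\|\le\varepsilon\sqrt D\}$. For $v\in P_0$, the operator $T_v=I-hv^T$ is an $\varepsilon$-distortion. As before $h\in\mathcal A(T_vS)$, and so

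$$
a_i-th\in\mathcal A(T_vS)\quad\text{whenever }t\le\langle a_i,v\rangle. \tag{8}
$$

The adversary maintains a convex body $P\subseteq P_0$, initially $P_0$, such that all past examples lie in $\mathcal A(T_vS)$ for every $v\in P$. Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $\langle a_i,v\rangle$ for $v$ uniform on $P$. Play continues while $\sum_i\alpha_i\sigma_i>30D$.

If the learner's vector $w$ errs on $h$, the adversary presents $h$. Otherwise normalize $\langle h,w\rangle=1$. By (2),

$$
\sum_i\alpha_i\big(\langle a_i,w\rangle-\mu_i\big)=D-\langle c,\mathbf Ev\rangle\le\tfrac32D .
$$

So some $i$ has $\langle a_i,w\rangle<t$, where $t=\mu_i+\sigma_i/10$. The adversary presents $a_i-th$ and intersects $P$ with $\{v:\langle a_i,v\rangle\ge t\}$. By (8) the invariant is preserved, and by (F1) at least a quarter of the volume remains.

Every round is a mistake. Hence play stops after at most $M$ rounds, with

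$$
\operatorname{vol}P\ge4^{-M}\operatorname{vol}P_0,\qquad\sum_i\alpha_i\sigma_i\le30D .
$$

*The final volume.* Let $\Sigma$ be the covariance of $E^{-1}v$ for $v$ uniform on the final body $P$. It is supported on $U$, and $\sigma_i=\|\Sigma^{1/2}u_i\|$. By (2),

$$
30D\ge\sum_i\alpha_i\langle u_i,\Sigma^{1/2}u_i\rangle=\operatorname{tr}\big((I-E)\Sigma^{1/2}\big)\ge\tfrac12\operatorname{tr}\Sigma^{1/2}.
$$

The maximum entropy property and the inequality of arithmetic and geometric means give

$$
\operatorname{vol}(E^{-1}P)\le(2\pi e)^{k/2}\det(\Sigma^{1/2}|_U)\le(250D/k)^k\le125^{2D}\le e^{10D}.
$$

Here we used that $(250D/k)^k$ increases in $k$ for $k\le2D$. On the other hand, $P_0$ contains a cube of side $\varepsilon$. So (7) gives $\operatorname{vol}(E^{-1}P_0)\ge\varepsilon^{2D}e^{\Psi(S)-D}$. Comparing the two volumes proves (6). ■

### Proof of Theorem 6

Keep the notation of the previous proof. By uniqueness, $c$ is fixed by the reflection, so it spans the axis. If $\alpha_i>0$, the reflection of $a_i$ is therefore $2h-a_i\in\mathcal A(S)$. For any $v$ with $\|v\|\le\varepsilon\sqrt D$, (8) holds and

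$$
T_v(2h-a_i)=\big(2-2\langle h,v\rangle+\langle a_i,v\rangle\big)h-a_i .
$$

Thus the unlabeled point $a_i-th$ may be labeled $+1$ if $\langle a_i,v\rangle\ge t$, and $-1$ if $\langle a_i,v\rangle\le t-3$.

While $\sum_i\alpha_i\sigma_i>30D$, some $i$ has $\alpha_i>0$ and $\sigma_i>30$. The adversary presents $a_i-\mu_ih$ with the label opposite to the prediction. By (F1), either label retains a quarter of the volume of $P$. So (6) holds for arbitrary deterministic predictors.

Next, let $q=\lfloor\varepsilon^2D/36\rfloor$. For a large integer $j$, form the matrix with $\lfloor j\alpha_i\rfloor$ copies of each column $u_i$. Its squared norm is at most $j$, and it has at least $jD-|S|$ unit columns. By (F3), there are $q$ distinct indices with $\alpha_i>0$ for which

$$
\Big\|\sum_it_ia_i\Big\|\ge\Big\|\sum_it_iu_i\Big\|\ge\frac{\|t\|}2\quad\text{for all }t\in\mathbb R^q .
$$

Any assignment of values $\langle a_i,v\rangle\in\{0,-3\}$ to these indices is realized by some $v$ with $\|v\|\le6\sqrt q\le\varepsilon\sqrt D$. Hence all labelings of these $q$ points are admissible. This gives $M\ge q$, which replaces (5).

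For the batch bound, label the $q$ points at random, give each of them mass $1/(2m)$, and put the remaining mass on $h$. Each point is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. So the expected error is at least $q/(8m)$. ■

### Proof of Theorem 7

Let $f,g,e_0,\dots,e_N,e'_1,\dots,e'_L$ be orthonormal. Both data sets contain the examples $a_i=g-f+e_i$, $1\le i\le N$, together with some *anchors*. The anchors of $S_1$ are $\pm e_0+\eta f$, where $\eta=1/(2N)$. The anchors of $S_2$ are $f+e'_l$, $1\le l\le L$, for a large $L$ chosen below.

Take $w=2f+4g$. The pair $(w,I)$ is feasible for $S_2$. The pair $(w,E)$ is feasible for $S_1$ if $E$ multiplies $e_0$ by $\eta$ and fixes its orthogonal complement. These pairs and Lemma 3(a) give the stated bounds on $\Psi$ and $D$.

We claim that each learner errs on every unseen $a_i$ once it has seen all of its anchors. Suppose that it has seen $j<N$ distinct examples $a_i$.

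For SVM, let $s$ and $\beta$ be the coordinates of the solution along $f$ and $g$. The anchors require $s\ge A$, where $A=\sqrt{1+\eta^2}/\eta>2N$. By symmetry the coordinates along the seen $e_i$ share a value $\tau$, with $\beta+\tau\ge s+\sqrt3$ if $j\ge1$. Minimizing $s^2+\beta^2+j\tau^2$ gives $s=A$ and $\beta=j(A+\sqrt3)/(j+1)$. An unseen example has score

$$
\beta-s=\frac{j\sqrt3-A}{j+1}<0 .
$$

For BPM, let $w$ follow the conditioned Gaussian law, and put $s=\langle f,w\rangle$ and $t=\langle f-g,w\rangle$. An unseen example has score $-\mathbf Et$. Let $\varphi$ and $\Phi$ be the normal density and distribution function. The density of $(s,t)$ is proportional to

$$
\varphi(s)\,\Phi(s)^L\,\varphi(s-t)\,\Phi(-t)^j .
$$

Given $s$, the density of $t$ is proportional to $e^{st}\varphi(t)\Phi(-t)^j$. Its mean $\theta_j(s)$ does not depend on $L$ and tends to infinity with $s$. Choose $s_0$ such that $\theta_j(s)\ge1$ for $s\ge s_0$, and let $\mathbf E_0$ and $\Pr_0$ refer to the law with $L=0$. Then $\mathbf Et$ has the sign of

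$$
\mathbf E_0\big[\theta_j(s)\Phi(s)^L\big]\ge\Phi(s_0+1)^L\,{\Pr}_0(s\ge s_0+1)-\Phi(s_0)^L\,\mathbf E_0|t| .
$$

For large $L$ this is positive for all $j<N$, which proves the claim.

Presenting the anchors first now forces $N$ mistakes. For the batch bound, give each $a_i$ mass $1/(2m)$ and spread the rest evenly over the anchors. Each $a_i$ is unseen with probability at least $1/2$. All anchors are seen with probability tending to one as $m\to\infty$. So the expected error is at least $N/(5m)$ for large $m$. ■
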